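\documentclass[letterpaper,10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\Reg}{\mathtt{R}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\yy}{\mathbf{y}}
\newcommand{\zz}{\mathbf{z}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\ww}{\mathbf{w}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\oy}{\overline{\mathbf{y}}}
\newcommand{\og}{\overline{\mathbf{g}}}

\title{A Short Proof and the Exact Scope of a Dynamic Regret Bound for Distributed Dual Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the dynamic regret bound of Lesage-Landry and Callaway~\cite{LC} for online distributed weighted dual averaging, on every network for which that bound is true. The bound was stated for row-stochastic network matrices, and in that generality it is false: it holds if and only if the matrix is doubly stochastic. Our proof compares the agents with the origin and telescopes one inequality. It removes three terms from the bound, including the path length, and it covers the row-stochastic case once the agents are weighted by the stationary distribution. We also show that the bound does not yield sublinear regret, even when the optimum never moves.
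\end{abstract}

\section{Introduction}

\IEEEPARstart{F}{lexible} loads that follow a grid signal must act before their costs are known, often using only messages from their neighbours. Distributed online convex optimization models this situation. Its dynamic regret measures the agents' losses against the optimum of each round. For demand response in buildings, Lesage-Landry and Callaway~\cite{LC} proposed dynamic-online distributed weighted dual averaging (\texttt{D-ODWDA}). Their main result~\cite[Theorem~1]{LC} is an explicit bound on its dynamic regret.

In this note, we simplify and correct the proof of that result. The argument of~\cite{LC} uses three lemmas to estimate the distance from each decision to the moving optimum. We never estimate this distance. One term of the bound already pays for the whole regret of the constant decision $\mathbf{0}$. What remains is the agents' regret against $\mathbf{0}$, and this telescopes.

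The theorem cannot be proved exactly as printed. It fails for every admissible network matrix that is not doubly stochastic, and the third lemma of~\cite{LC} fails for every admissible matrix. We prove the theorem, with a smaller right-hand side, for all the matrices for which it holds.

\paragraph*{Related work}
Our tools come from the static theory of dual averaging. The potential function is Nesterov's~\cite{Nes}, and its telescoping is the ``be the leader'' argument of~\cite{KV}. Reference~\cite{DAW} introduced distributed dual averaging and analyzed it through an averaged iterate and a disagreement estimate. Reference~\cite{HCM} gave the weighted versions of both. The second and third steps of our main proof are a condensed form of that analysis; see~\cite[Sec.~3.3]{YPS} for a recent account. Averaging a potential over the agents, as we do in Theorem~\ref{thm:self}, is familiar from distributed projected gradient methods~\cite[Sec.~2.3]{YPS}.

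Reference~\cite{MBF} showed that row-stochastic averaging steers distributed gradient methods towards a reweighted objective. Our counterexample uses this known effect. Limits on the dynamic regret of centralized methods of dual averaging type appear in~\cite{JC}. A distributed bound depending only on the path length is obtained in~\cite{EL}, for a different algorithm and for smooth, strongly convex losses. We know of no other proof, and no earlier correction, of~\cite[Theorem~1]{LC}.

Our contributions are as follows.
\begin{itemize}
\item We prove a stronger form of the bound of~\cite{LC} for all doubly stochastic networks, and a weighted form for all row-stochastic ones (Theorem~\ref{thm:main}). No lemma of~\cite{LC} and no existing regret bound is invoked.
\item When the self-weights are positive, we give a still shorter argument with no averaged iterate and no disagreement estimate (Theorem~\ref{thm:self}).
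\item We show that double stochasticity is necessary (Theorem~\ref{thm:false}), and that the sublinear rate inferred in~\cite{LC} fails on every network (Proposition~\ref{prop:rate}).
\end{itemize}

\section{Preliminaries}

This section recalls the setting of~\cite{LC} and the bound under study.

\paragraph*{Notation}
There are $n$ agents and rounds $t=0,1,\ldots,T$, with $T\geq1$. Agent $i$ plays $\xx_{i,t}\in\XX\subseteq\RR^m$ and then observes a convex loss $f_{i,t}$. We write $\bg_{i,t}$ for the gradient, or a sub-gradient, of $f_{i,t}$ at $\xx_{i,t}$. Let $\xx_t^\star$ minimize $f_t=\frac1n\sum_i f_{i,t}$ over $\XX$. The path length is $V_T=\sum_{t=1}^T\|\xx_{t+1}^\star-\xx_t^\star\|$. The norm $\|\cdot\|$ is arbitrary and $\|\cdot\|_*$ is its dual.

The proximal function $\psi:\XX\to\RR$ is non-negative and $1$-strongly convex for $\|\cdot\|$, with $\mathbf{0}\in\XX$ and $\psi(\mathbf{0})=0$. As in~\cite{LC}, the minimum below is understood to be attained.

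\begin{definition}
For a step size $\alpha>0$ and $\yy\in\RR^m$, let
\[
h(\yy)=\min_{\xx\in\XX}\Big\{\langle\yy,\xx\rangle+\frac1\alpha\psi(\xx)\Big\}.
\]
The regularized projection $\Pi(\yy)$ is the unique minimizer.
\end{definition}

\paragraph*{Background}
We group the hypotheses of~\cite{LC} into three assumptions.

\begin{assumption}\label{ass:net}
The communication graph is undirected and connected, and each agent has at least two neighbours. Its weight matrix $\PP$ is row-stochastic, irreducible, and ergodic.
\end{assumption}

Let $p=\max_{i,j}\PP_{ij}<1$, and let $\bm\pi=\bm\pi\PP$ be the stationary distribution. It is uniform exactly when $\PP$ is doubly stochastic. The bound of~\cite{LC} is expressed through an integer $\nu\geq1$ and a number $\gamma<1$ such that
\begin{equation}\label{eq:mix}
\big|(\PP^k)_{ij}-\pi_j\big|\leq\gamma^{\lfloor k/\nu\rfloor}\quad\text{for all $i,j$ and $k\geq0$}.
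\end{equation}
Such a pair exists by~\cite[Theorem~1]{AT}. We fix any one with $\gamma>0$, since the bound is not finite otherwise, and set
\[
K=\frac{n}{\gamma(1-\gamma^{1/\nu})}=n\sum_{k=0}^\infty\gamma^{k/\nu-1}.
\]

\begin{assumption}\label{ass:loss}
Each $f_{i,t}$ is $L$-Lipschitz on the compact convex set $\XX$, and $\|\bg_{i,t}\|_*\leq L$.
\end{assumption}

\begin{assumption}\label{ass:Y}
The step size is $\alpha=\beta/T$ with $\beta>0$. For $t=1,\ldots,T$, there is $\yy_t^\star$ with $\Pi(\yy_t^\star)=\xx_t^\star$ and $\|\yy_t^\star\|_*\leq Y$.
\end{assumption}

In~\cite{LC}, $Y$ bounds all preimages of $\xx_t^\star$; we need only one. There, $Y$ is written with $\|\cdot\|$ but used in an inequality that calls for $\|\cdot\|_*$. The two agree for the Euclidean norm. Section~\ref{sec:examples} shows that the dual norm is required in general.

The network dynamic regret and its weighted version are
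\begin{align*}
\Reg_T&=\sum_{t=1}^T\sum_{i=1}^n\frac1n\big(f_{i,t}(\xx_{i,t})-f_{i,t}(\xx_t^\star)\big),\\
\Reg_T^\pi&=\sum_{t=1}^T\sum_{i=1}^n\pi_i\big(f_{i,t}(\xx_{i,t})-f_{i,t}(\xx_t^\star)\big).
\end{align*}
The assertion of~\cite[Theorem~1]{LC} is that $\Reg_T\leq B_T$, where
\[
B_T=\beta L^2(K+2)+\beta L\Big(\frac{n^2L}{1-p}+L+Y\Big)+LV_T.
\]

\section{Dynamic-\texttt{ODWDA}}

The algorithm starts from $\yy_{i,0}=\mathbf{0}$ and any $\xx_{i,0}\in\XX$. For $t=0,\ldots,T$, it sets
\begin{equation}\label{eq:update}
\yy_{i,t+1}=\sum_{j=1}^n\PP_{ij}\yy_{j,t}+\bg_{i,t},\quad
\xx_{i,t+1}=\Pi(\yy_{i,t+1}).
\end{equation}
Let $\oy_t=\sum_i\pi_i\yy_{i,t}$, $\og_t=\sum_i\pi_i\bg_{i,t}$, and $\bm\phi_t=\Pi(\oy_t)$. Since $\bm\pi\PP=\bm\pi$, we have $\oy_{t+1}=\oy_t+\og_t$.

\subsection{Technical lemma}

We need one inequality and its immediate consequences. They are standard~\cite{Nes,DAW}, and the Appendix proves them from the definitions.

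\begin{lemma}\label{lem:h}
For all $\vv,\ww\in\RR^m$,
\begin{multline}\label{eq:key}
h(\ww)-h(\vv)\geq\langle\ww-\vv,\Pi(\ww)\rangle\\
+\frac1{2\alpha}\|\Pi(\ww)-\Pi(\vv)\|^2.
\end{multline}
Consequently,
\begin{gather}
\|\Pi(\ww)-\Pi(\vv)\|\leq\alpha\|\ww-\vv\|_*,\label{eq:lip}\\
\|\Pi(\ww)\|\leq\alpha\|\ww\|_*,\qquad-\alpha\|\ww\|_*^2\leq h(\ww)\leq0.\label{eq:size}
\end{gather}
\end{lemma}

\subsection{Regret analysis}

\begin{theorem}[Network dynamic regret]\label{thm:main}
Under Assumptions~\ref{ass:net}--\ref{ass:Y},
\[
\Reg_T^\pi\leq\beta L^2(K+2)+\beta LY.
\]
If $\PP$ is doubly stochastic, then $\Reg_T=\Reg_T^\pi$, and in particular $\Reg_T\leq B_T$.
\end{theorem}

\begin{IEEEproof}
We first compare with the origin. Convexity gives $f_{i,t}(\xx_{i,t})-f_{i,t}(\mathbf{0})\leq\langle\bg_{i,t},\xx_{i,t}\rangle$, and~\eqref{eq:size} gives $\|\xx_t^\star\|\leq\alpha Y$. Since $f_{i,t}$ is $L$-Lipschitz,
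\begin{equation}\label{eq:origin}
f_{i,t}(\xx_{i,t})-f_{i,t}(\xx_t^\star)\leq\langle\bg_{i,t},\xx_{i,t}\rangle+\alpha LY.
\end{equation}

Next, unrolling~\eqref{eq:update} gives
\[
\yy_{i,t}-\oy_{t+1}=\sum_{k=0}^{t-1}\sum_{j=1}^n\big((\PP^k)_{ij}-\pi_j\big)\bg_{j,t-1-k}-\og_t.
\]
By~\eqref{eq:mix} and $\lfloor k/\nu\rfloor\geq k/\nu-1$, this vector has dual norm at most $L(K+1)$. Thus, by~\eqref{eq:lip}, for $t\geq1$,
\begin{equation}\label{eq:close}
\|\xx_{i,t}-\bm\phi_{t+1}\|\leq\alpha L(K+1).
\end{equation}

Finally, use~\eqref{eq:close}, and then~\eqref{eq:key} with $\vv=\oy_t$ and $\ww=\oy_{t+1}$:
\begin{align*}
\sum_i\pi_i\langle\bg_{i,t},\xx_{i,t}\rangle
&\leq\langle\og_t,\bm\phi_{t+1}\rangle+\alpha L^2(K+1)\\
&\leq h(\oy_{t+1})-h(\oy_t)+\alpha L^2(K+1).
\end{align*}
The sum over $t$ telescopes. As $\oy_1=\og_0$, \eqref{eq:size} yields $h(\oy_{T+1})-h(\oy_1)\leq\alpha L^2\leq\beta L^2$. Hence
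\begin{equation}\label{eq:sum}
\sum_{t=1}^T\sum_i\pi_i\langle\bg_{i,t},\xx_{i,t}\rangle\leq\beta L^2(K+2).
\end{equation}
Summing~\eqref{eq:origin} with weights $\pi_i$ now gives the result.
\end{IEEEproof}

The terms $\beta n^2L^2/(1-p)$, $\beta L^2$, and $LV_T$ of $B_T$ are therefore superfluous. For a general $\PP$, the unweighted regret needs one new term. Theorem~\ref{thm:false} will show that its linear growth in $T$ is unavoidable.

\begin{corollary}[Row-stochastic networks]\label{cor:row}
Let $\delta=\sum_i|\pi_i-1/n|$. Under Assumptions~\ref{ass:net}--\ref{ass:Y},
\[
\Reg_T\leq\beta L^2(K+2)+\beta LY+\tfrac12\delta\beta L^2(T+1).
\]
\end{corollary}

\begin{IEEEproof}
By~\eqref{eq:update}, $\|\yy_{i,t}\|_*\leq tL$, so $|\langle\bg_{i,t},\xx_{i,t}\rangle|\leq\alpha tL^2$ for $t\geq1$. Replacing $\pi_i$ by $1/n$ in~\eqref{eq:sum} thus costs at most $\delta\alpha L^2T(T+1)/2$. Now sum~\eqref{eq:origin} with weights $1/n$.
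\end{IEEEproof}

If each agent gives some weight to its own dual variable, the square in~\eqref{eq:key} can replace the disagreement estimate~\eqref{eq:close} altogether.

\begin{theorem}[Positive self-weights]\label{thm:self}
Under Assumptions~\ref{ass:net}--\ref{ass:Y}, if $\PP_{ii}>0$ for all $i$, then
\[
\Reg_T^\pi\leq\beta L^2\Big(\sum_{i=1}^n\frac{\pi_i}{2\PP_{ii}}+\frac1T\Big)+\beta LY.
\]
\end{theorem}

\begin{IEEEproof}
For $t\geq1$, take $\vv=\yy_{j,t}$ and $\ww=\yy_{i,t+1}$ in~\eqref{eq:key}. Average over $j$ with weights $\PP_{ij}$, keeping only the square with $j=i$:
\begin{align*}
&h(\yy_{i,t+1})-\sum_j\PP_{ij}h(\yy_{j,t})\\
&\qquad\geq\langle\bg_{i,t},\xx_{i,t+1}\rangle+\frac{\PP_{ii}}{2\alpha}\|\xx_{i,t+1}-\xx_{i,t}\|^2\\
&\qquad\geq\langle\bg_{i,t},\xx_{i,t}\rangle-\frac{\alpha L^2}{2\PP_{ii}}.
\end{align*}
The last step uses $cr^2/2-Lr\geq-L^2/(2c)$ for $c>0$. Average over $i$ with weights $\pi_i$. The left side becomes $H_{t+1}-H_t$, where $H_t=\sum_i\pi_ih(\yy_{i,t})$, and $H_{T+1}-H_1\leq\alpha L^2$ by~\eqref{eq:size}. Sum over $t$ and apply~\eqref{eq:origin}.
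\end{IEEEproof}

When every $\PP_{ii}\geq1/(2n^2)$, this bound is at most $\beta L^2(n^2+1)+\beta LY\leq B_T$. For such doubly stochastic matrices, the theorem of~\cite{LC} therefore follows without any use of~\eqref{eq:mix}. They include the Metropolis weights, which put $1/(1+\max\{d_i,d_j\})$ on an edge between agents of degrees $d_i$ and $d_j$ and so have $\PP_{ii}\geq1/n$.

\section{Limits of the bound}

We now show that the restriction on $\PP$ is forced, and that the bound does not give a sublinear rate.

\subsection{Formulation}

Unless stated otherwise, we take $\XX=[-1,1]$ with the absolute value as norm, $\psi(x)=x^2/2$, and $x_{i,0}=0$. Then $\Pi(y)$ is $-\alpha y$ clipped to $[-1,1]$. All our optima are interior and have a single preimage, so the definition of $Y$ in~\cite{LC} agrees with ours.

\begin{theorem}[Necessity of double stochasticity]\label{thm:false}
Let $\PP$ satisfy Assumption~\ref{ass:net} and not be doubly stochastic, and let $\beta>0$. There are time-invariant, strongly convex quadratic losses for which $B_T$ does not depend on $T$, while $\Reg_T=\Omega(T)$.
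\end{theorem}

\begin{IEEEproof}
Let $c_i=\pi_i-1/n$ and $s=\sum_ic_i^2>0$. Then $\sum_ic_i=0$ and $\sum_i\pi_ic_i=s$. Take
\[
f_{i,t}(x)=\frac s4x^2-c_ix,\qquad L=\frac s2+\max_i|c_i|.
\]
The network loss is $f_t(x)=sx^2/4$. Hence $x_t^\star=0$ and $Y=V_T=0$, so $B_T$ is constant.

In every round,
\[
\overline g_t=\frac s2\sum_i\pi_ix_{i,t}-s\leq-\frac s2,
\]
so $\overline y_{t+1}\leq-s(t+1)/2$. It follows that $\phi_{t+1}\geq a$ for all $t\geq T/2$, where $a=\min\{1,\beta s/4\}$. There are at least $T/2$ such rounds, and $f_t\geq0$ in the others. By~\eqref{eq:close} and Lipschitz continuity,
\begin{align}
\Reg_T&\geq\sum_{t=1}^Tf_t(\phi_{t+1})-\beta L^2(K+1)\nonumber\\
&\geq\frac{sa^2}{8}T-\beta L^2(K+1),\label{eq:lower}
\end{align}
which grows linearly in $T$.
\end{IEEEproof}

By Theorems~\ref{thm:main} and~\ref{thm:false}, an admissible $\PP$ satisfies $\Reg_T\leq B_T$ on all instances if and only if it is doubly stochastic. Reference~\cite{LC} also reads its bound as $\Reg_T=O(1+V_T)$. That reading treats $Y$ as a constant, whereas~\eqref{eq:size} forces $Y\geq(T/\beta)\max_t\|\xx_t^\star\|$.

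\begin{proposition}[Linear regret with a fixed optimum]\label{prop:rate}
Let $\PP$ satisfy Assumption~\ref{ass:net}, let $\beta>0$, and let $f_{i,t}(x)=\frac12(x-\frac12)^2$ for all $i$ and $t$. Then $V_T=0$ and $\Reg_T\geq\tau/32$, where $\tau=\min\{T,\lfloor T/(6\beta)\rfloor\}$.
\end{proposition}

\begin{IEEEproof}
Here $x_t^\star=1/2$ and $L=3/2$. For $t\leq\tau$, we have $|x_{i,t}|\leq\alpha tL\leq1/4$. Each round $1\leq t\leq\tau$ thus adds at least $1/32$ to the regret, and no round adds a negative amount.
\end{IEEEproof}

This instance also locates the error in the original proof. All gradients up to round $\tau$ are at most $-1/4$, so $|\overline y_\tau|\geq\tau/4$. For large $T$, this contradicts~\cite[Lemma~3]{LC}, which asserts that $\|\oy_t\|_*\leq n^2L/(1-p)+L$. The proof of that lemma uses $(\PP_{ij})^k$, which tends to zero, in place of $(\PP^k)_{ij}$, which tends to $\pi_j$.

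\subsection{Numerical examples}\label{sec:examples}

\paragraph*{An explicit violation}
Let
\[
\PP=\frac18\begin{pmatrix}6&1&1\\2&5&1\\2&1&5\end{pmatrix},\qquad
\bm\pi=\Big(\frac12,\frac14,\frac14\Big).
\]
Since $\PP^k-\mathbf{1}\bm\pi=2^{-k}(\mathbf{I}-\mathbf{1}\bm\pi)$, we may take $\gamma=1/2$ and $\nu=1$. Then $K=12$ and $p=3/4$. The losses of Theorem~\ref{thm:false} have $s=1/24$ and $L=3/16$. With $\beta=96$, we get $B_T=172.125$ for every $T$. However, \eqref{eq:lower} gives $\Reg_T\geq T/192-43.875$, which exceeds $B_T$ for all $T>41472$.

\paragraph*{The mixing constant is needed}
Take a ring of four agents with self-weights $\epsilon\in(0,1/2)$ and edge weights $(1-\epsilon)/2$. Let $f_{i,t}(x)=(-1)^{i+t}x$. Then $f_t\equiv0$, and we choose $x_t^\star=0$, so that $Y=V_T=0$, $L=1$, and $p\leq1/2$. By induction, $y_{i,t}=-(-1)^{i+t}u_t$, where $u_0=0$ and $u_{t+1}=(1-2\epsilon)u_t+1$. The sequence $u_t$ increases to $1/(2\epsilon)$. For $T\geq\beta/(2\epsilon)$ there is no clipping, and
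\[
\Reg_T=\frac\beta T\sum_{t=1}^Tu_t\longrightarrow\frac{\beta}{2\epsilon}\quad\text{as }T\to\infty.
\]
The bound of Theorem~\ref{thm:self} is thus attained in the limit. Taking $\epsilon$ small shows that $K$ cannot be deleted from $B_T$.

\paragraph*{The dual norm is needed}
Use the losses of Proposition~\ref{prop:rate} with $\|x\|=\epsilon|x|$, $\psi(x)=\epsilon^2x^2/2$, and $\beta=\epsilon^2$. The iterates are those of the proposition with $\beta=1$, so $\Reg_T\geq\lfloor T/6\rfloor/32$. Now $L=3/(2\epsilon)$, $\beta L^2=9/4$, and $y_t^\star=-T/2$. Measuring $y_t^\star$ in the primal norm would give $B_T=3\epsilon^2T/4+O(1)$. This is smaller than $\Reg_T$ for $0<\epsilon<1/12$ and large $T$.

\section{Conclusion}

The regret bound of~\cite{LC} follows from a comparison with the origin and one telescoping sum, with no estimate of the path length or of the size of the averaged dual variable. It holds precisely on doubly stochastic networks. On the other networks, it holds for the weighted regret, or after adding the term in Corollary~\ref{cor:row}. Because $Y$ grows with the horizon, the bound does not guarantee that \texttt{D-ODWDA} with step size $\beta/T$ tracks the optimum.

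\appendix[Proof of Lemma~\ref{lem:h}]

Let $F(\cdot)=\langle\vv,\cdot\rangle+\psi(\cdot)/\alpha$, $\xx=\Pi(\vv)$, and $\zz=\Pi(\ww)$. For $\lambda\in(0,1)$, minimality of $\xx$ and strong convexity give
\begin{align*}
0&\leq F\big(\xx+\lambda(\zz-\xx)\big)-F(\xx)\\
&\leq\lambda\big(F(\zz)-F(\xx)\big)-\frac{\lambda(1-\lambda)}{2\alpha}\|\zz-\xx\|^2.
\end{align*}
Divide by $\lambda$ and let $\lambda\to0$. Since $F(\xx)=h(\vv)$ and $F(\zz)=h(\ww)-\langle\ww-\vv,\zz\rangle$, this is~\eqref{eq:key}.

Adding~\eqref{eq:key} to its copy with $\vv$ and $\ww$ exchanged gives $\|\zz-\xx\|^2\leq\alpha\langle\ww-\vv,\xx-\zz\rangle$, and hence~\eqref{eq:lip}. Since $\psi\geq0=\psi(\mathbf{0})$, we have $\Pi(\mathbf{0})=\mathbf{0}$ and $\langle\ww,\Pi(\ww)\rangle\leq h(\ww)\leq0$. Taking $\vv=\mathbf{0}$ in~\eqref{eq:lip} then yields~\eqref{eq:size}.\hfill\IEEEQED

\end{document}
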